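\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,paralist}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{|R(h_Z)-\widehat R_Z(h_Z)|}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Sharp Multi-fidelity Stability Bounds for Weakly Dependent Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph representation learning (GRL), an algorithm is often trained on one graph whose $N$ vertices are dependent. \citet{HB} bounded its generalization gap under Dobrushin's condition through two stability parameters $\beta_1\le\beta_2$. Their bound contains the term $\beta_1\sqrt{N\log(1/\delta)}$. We replace this term by $\bar d\beta_1\log(1/\delta)$, where $\bar d$ is the average size of a receptive field. The result holds for every Dobrushin coefficient $\alpha<1$ and has no factor $\log N$. A rate of this form was previously known only for independent samples. We also show that: \textbf{(1)} the term linear in $N$ can be removed from the bound for several training graphs; \textbf{(2)} sufficiently stable algorithms generalize with receptive fields of any size $o(N)$; \textbf{(3)} at fixed confidence, our stability terms have the optimal order in $\bar d$, $\beta_1$, $\beta_2$ and $\alpha$.
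\end{abstract}

\section{Introduction}
A GRL algorithm predicts the label of a vertex $j$ from the features in a set $\Xi(j)$ of vertices, called its \emph{receptive field}. When the training set is a single graph, the training losses are dependent for two reasons. The receptive fields overlap, and the vertices themselves influence each other.

\citet{HB} model the second effect by Dobrushin's condition, and they measure the algorithm by \emph{multi-fidelity stability}. Replacing a training vertex changes the loss at $j$ by at most $\beta_2$, and by at most $\beta_1$ if the vertex lies outside $\Xi(j)$. Let $d_i=|\Xi(i)|/N$ and $\bar d=\sum_id_i$. For a loss bounded by $B$ and a Dobrushin coefficient $\alpha$, their main theorem bounds the generalization gap, with probability $1-\delta$, by
\begin{equation}\label{old}
2\bar d\beta_2+\Theta\Big(\big(\beta_1\sqrt N+B\|d\|_2\big)\sqrt{\tfrac{\log(1/\delta)}{1-\alpha}}\Big).
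\end{equation}
This tends to zero only if $\beta_1=o(N^{-1/2})$. For independent samples the corresponding restriction is unnecessary, and the optimal rate was recently found by \citet{NNa,NNb}. Their proofs rely on the product structure of the sample. He and Bruna asked whether improvements of this type are possible on weakly dependent graphs. They also asked whether a term linear in $N$ can be removed from their bound for $m$ graphs.

We answer both questions positively. Our contributions are the following.
\begin{compactenum}
\item We reduce the $\beta_1$ term of \eqref{old} to $O(\bar d\beta_1\log(e/\delta)/(1-\alpha))$ (Theorem~\ref{main}). The optimal i.i.d.\ rate is a special case, and the bound for $m$ graphs follows (Theorem~\ref{multi}). The main tool is a moment inequality for $F(Z,Z)$, where $Z$ is weakly dependent and $F$ is any function with bounded first and mixed differences (Theorem~\ref{moment}).
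\item We give two further bounds. One allows vertices of very large total influence (Theorem~\ref{rows}). The other reduces the sampling term for receptive fields of size $\Delta$ from $B\Delta/\sqrt N$ to $B\sqrt{\Delta/N}$ (Theorem~\ref{dense}).
\item We construct algorithms whose gap is of order $\bar d\beta_2+\bar d\beta_1/(1-\alpha)$ on arbitrarily large graphs (Theorem~\ref{lower}).
\end{compactenum}

\section{Related Work}
For $N$ independent samples and uniform stability $\beta$, the bound of \citet{BE} has the stability term $\beta\sqrt{N\log(1/\delta)}$. \citet{FV18,FV19} removed the factor $\sqrt N$, and \citet{BKZ} reached $\beta\log N\log(1/\delta)$. \citet{NNa} then obtained $\beta\log(1/\delta)$, which is optimal \citep{Dew,NNb}. Their paper is the closest to ours. We take from it the idea of passing to the discrete cube and counting the fixed points of a random map. The new steps are to carry out this count while disagreements spread between dependent vertices, and to reduce general functions and all $\alpha<1$ to a case where the count converges.

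A second line of work treats stability with dependent data. \citet{MR} study mixing sequences, \citet{Zh} study dependency graphs, and \citet{Lon} study structured prediction with a different notion of stability. These works use bounded differences, as does \eqref{old}. \citet{Fu} adapt the method of Bousquet et al.\ to stationary mixing sequences, with factors logarithmic in $N$. A Dobrushin field has no time order, and every pair of its vertices may interact, so these results do not cover it.

Learning under Dobrushin's condition was studied by \citet{Dag}, and \citet{CLW} recently obtained optimal rates for VC classes. Those bounds depend on the complexity of the class, which is unrestricted here. Concentration for a fixed Lipschitz function is due to \citet{Kul} and \citet{Cha}, among others. Further tools are credited where we use them.

\section{Preliminaries}
\subsection{Problem Formulation}
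The vertex set is $[N]=\{1,\dots,N\}$. Vertex $i$ carries a feature/label pair $Z_i$ in a standard Borel space $\Omega$, and $Z=(Z_1,\dots,Z_N)$ has law $\D$. The receptive fields are fixed, with $i\in\Xi(i)$ and $i\in\Xi(j)\Leftrightarrow j\in\Xi(i)$. We keep $d=(d_i)$ and $\bar d$ as above, and put $\Delta=\max_i|\Xi(i)|$. A deterministic algorithm maps a sample $x\in\Omega^N$ to a hypothesis $h_x$. The prediction at $j$ may use the index $j$ and the features in $\Xi(j)$.

\subsection{Notations in Learning Theory}
Let $f_j(x,y)\in[0,B]$ be the loss of $h_x$ at vertex $j$ of a sample $y$. It is jointly measurable and depends on $y$ only through $y_{\Xi(j)}$. The empirical error and the risk are
\[
\widehat R_Z(h_Z)=\frac1N\sum_jf_j(Z,Z),\qquad R(h_Z)=\frac1N\sum_j\int f_j(Z,y)\,\D(dy).
\]
The letter $K$ denotes universal constants. Inequalities between vectors or matrices are entrywise, and $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

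\subsection{Weak Dependency}
\begin{definition}[Dobrushin's Condition]
Fix versions $\gamma_i(\cdot\mid z_{-i})$ of the law of $Z_i$ given the other coordinates. A nonnegative matrix $C$ with zero diagonal is an \emph{influence matrix} of $\D$ if
\[
\TV\big(\gamma_i(\cdot\mid z_{-i}),\gamma_i(\cdot\mid z'_{-i})\big)\le C_{ik}
\]
whenever $z,z'$ differ only at $k$. \emph{Dobrushin's condition} holds with coefficient $\alpha<1$ if every row sum of $C$ is at most $\alpha$. It is \emph{two-sided} if the column sums are also at most $\alpha$, as happens when $C$ is symmetric.
\end{definition}
Our main theorem needs only that $C$ has spectral radius less than one. We then set
\[
T=C^\top,\qquad \Gamma=(\Id-T)^{-1}=\sum_{s\ge0}T^s.
\]
Under Dobrushin's condition, $\Gamma$ has norm at most $1/(1-\alpha)$ on $\ell_1$. In the two-sided case the same holds on $\ell_\infty$, and hence on $\ell_2$.

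\subsection{Discussion}
The definition printed in \citet{HB} bounds the entries of $C$ rather than their sums. That condition is too weak for \eqref{old}. Let $\sigma$ be a fair sign and, given $\sigma$, let the $Z_i$ be independent signs of mean $\sigma/2$. Every influence is at most $1/2$. Yet a fixed hypothesis with loss $\mathbf 1\{Z_j=1\}$ has risk $1/2$, while its empirical error tends to $1/4$ with probability $1/2$. We therefore read \eqref{old} under the two-sided condition, which is the hypothesis of the inequality of \citet{Kul} used in its proof.

\section{Generalization under Multi-fidelity Stability}
\begin{definition}[Multi-fidelity Stability; \citealp{HB}]
Let $\beta_1\le\beta_2$. An algorithm is $(\beta_1,\beta_2)$-\emph{stable} if, for all $j$, all $y$ and all $x,x'$ that differ only at a vertex $i$,
\[
|f_j(x,y)-f_j(x',y)|\le\begin{cases}\beta_1,&i\notin\Xi(j),\\ \beta_2,&i\in\Xi(j).\end{cases}
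\]
\end{definition}

\begin{theorem}[Single Graph Generalization]\label{main}
Let the algorithm be $(\beta_1,\beta_2)$-stable, and let $\D$ have an influence matrix of spectral radius less than one. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gap\le2\bar d\beta_2+K\beta_1\|\Gamma d\|_1\log\frac e\delta+KB\|\Gamma d\|_2\sqrt{\log\frac e\delta}.
\]
Under Dobrushin's condition, $\|\Gamma d\|_1\le\bar d/(1-\alpha)$. If the condition is two-sided, the bound gives
\begin{equation}\label{new}
\gap\le2\bar d\beta_2+\frac K{1-\alpha}\Big(\bar d\beta_1\log\frac e\delta+B\|d\|_2\sqrt{\log\frac e\delta}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Fix $\alpha$, let $\delta\le1/2$ and put $p=\log(e/\delta)$. If $p\|d\|_2^2>1$, then \eqref{old} is at least of order $B$. Otherwise $\bar dp\le\sqrt N\|d\|_2\,p\le\sqrt{Np}$. So \eqref{new} implies \eqref{old} up to a constant factor, and it gains a factor of order $\sqrt{N/p}/\bar d$ in the $\beta_1$ term. For bounded receptive fields, $\beta_2\to0$ now suffices for generalization. For $\beta_1\asymp\beta_2\asymp N^{-1/2}$ and fixed $\delta$, the bound improves from order $1$ to order $N^{-1/2}$.
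\end{remark}

Next, let the algorithm be trained on $m$ independent graphs $\mathcal Z$ drawn from $\D$, and let $\widehat R_{\mathcal Z}$ average over all $mN$ vertices. The algorithm is $\mu$-\emph{uniformly stable} if replacing one vertex of one graph changes every loss by at most $\mu$.

\begin{theorem}[$m$-Graphs Generalization]\label{multi}
Let $\D$ be as in Theorem~\ref{main} and let the algorithm be $\mu$-uniformly stable. With probability at least $1-\delta$,
\[
|R(h_{\mathcal Z})-\widehat R_{\mathcal Z}(h_{\mathcal Z})|\le K\mu\|\Gamma d\|_1\log\frac e\delta+KB\|\Gamma d\|_2\sqrt{\frac{\log(e/\delta)}m}.
\]
\end{theorem}
\begin{remark}
The stability terms in Theorem 2 of \citet{HB} have order $N\mu+\mu\sqrt{mN\log(1/\delta)/(1-\alpha)}$. Ours is at most $K\bar d\mu\log(e/\delta)/(1-\alpha)$.
\end{remark}

If only the row sums are controlled, a few influential vertices can make $\|\Gamma d\|_2$ large. The next bound, an analogue of that of \citet{FV18}, shows that $\beta_1=o(N^{-1/2})$ is unnecessary in this case too.

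\begin{theorem}[Influential Vertices]\label{rows}
Under Dobrushin's condition, a $(\beta_1,\beta_2)$-stable algorithm satisfies, with probability at least $1-\delta$,
\[
\gap\le2\bar d\beta_2+\frac{2\bar d\beta_1}{1-\alpha}+\sqrt{\frac{B\bar d\,(2\beta_1+B\Delta/N)\log(2/\delta)}{2(1-\alpha)}}.
\]
\end{theorem}

When all receptive fields have size $\Delta$, we have $\|d\|_2=\Delta/\sqrt N$. Both \eqref{old} and \eqref{new} then require $\Delta=o(\sqrt N)$. At the price of a logarithm in the $\beta_1$ term, $\Delta=o(N)$ is enough.

\begin{theorem}[Large Receptive Fields]\label{dense}
Let $p=\log(4/\delta)$. Under the two-sided condition, a $(\beta_1,\beta_2)$-stable algorithm satisfies, with probability at least $1-\delta$,
\[
\gap\le2\bar d\beta_2+\frac{K\Delta\beta_1\sqrt{p(p+\log N)}}{(1-\alpha)^2}+\frac{4B}{1-\alpha}\sqrt{\frac{\Delta p}N}.
\]
\end{theorem}

\section{Stability Estimation}
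\subsection{Regularized Risk Minimization}
Let the loss be convex and $1$-Lipschitz in a parameter $\theta$ in the Euclidean unit ball, and let the algorithm minimize $\widehat R_Z(\theta)+\frac\lambda2\|\theta\|_2^2$. Replacing a vertex changes the objective by a $(2\Delta/N)$-Lipschitz function. By strong convexity, we may take $\beta_1=\beta_2=2\Delta/(\lambda N)$.

The excess risk is at most $\lambda/2$ plus the gaps of the output and of a fixed risk minimizer. Fix $\Delta$, $B$ and a two-sided coefficient $\alpha$, and let $p=\log(e/\delta)$. With $\lambda=\sqrt{p/N}$, \eqref{new} gives excess risk $O(\sqrt{p/N})$. The best choice of $\lambda$ in \eqref{old} gives only $O((p/N)^{1/4})$.

\subsection{Lower Bounds}
For i.i.d.\ data, the largest $L^p$ norm of the gap among $\beta$-uniformly stable algorithms has order $\min\{B,\beta p+B\sqrt{p/N}\}$ for all $p\ge1$, with matching tail bounds \citep[Corollary 8]{NNb}. This is the case $C=0$, $\Xi(i)=\{i\}$ of Theorem~\ref{main}. So the dependence on $N$, $B$ and $\delta$ cannot be improved in general. The next result treats the remaining parameters.

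\begin{theorem}[Lower Bound for the Stability Terms]\label{lower}
Let $\alpha\in(0,1)$, $\Delta\in\mathbb N$ and $0\le\beta_1\le\beta_2$. There is a sequence of problems with $N\to\infty$, a fixed loss bound, receptive fields of size $\Delta$, two-sided coefficient $\alpha$ and $(\beta_1,\beta_2)$-stable algorithms, for which $R(h_Z)-\widehat R_Z(h_Z)$ converges in probability to a constant that is at least
\[
\frac\Delta2\Big(\beta_2+\frac{\beta_1}{1-\alpha}\Big).
\]
\end{theorem}
\begin{remark}
Along this sequence $\bar d=\Delta$ and the sampling term vanishes. Hence \eqref{new} is attained up to a universal constant at fixed confidence.
\end{remark}

\section{Discussion}
\subsection{Limitations}
\begin{compactenum}
\item The constants are large. Our proof of Theorem~\ref{main} gives $K=3\cdot10^4$.
\item The sampling term of \eqref{new} carries the factor $(1-\alpha)^{-1}$, whereas \eqref{old} and Theorem~\ref{rows} carry $(1-\alpha)^{-1/2}$.
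\item The lower bounds treat $\bar d$ and $\log(1/\delta)$ separately. They do not show that the product of the two is necessary.
\end{compactenum}
\subsection{Open Problems and Future Work}
\begin{compactenum}
\item Does \eqref{new} hold with no assumption on the column sums?
\item Can $\log N$ be removed from Theorem~\ref{dense}?
\end{compactenum}

\section{Conclusion}
With bounded receptive fields and two-sided weak dependence, a stable algorithm generalizes from one graph at the optimal rate for independent samples. In general, dependence enters the bound only by replacing the sparsity vector $d$ with $\Gamma d$.

\section{Appendix}
\subsection{Literature of Weak Dependency}
Let $Z\sim\D$ take values in $\Omega^n$ and have an influence matrix $C$ of spectral radius less than one. All functions are bounded and measurable. We write $\osc_kg$ for the largest change of $g$ when only coordinate $k$ changes, and $\osc g=(\osc_kg)_k$. The matrix $\Pi_I$ is the projection onto the coordinates in $I$. For almost every value of $Z_{I^c}$, the conditional law of $Z_I$ has influence matrix $(C_{ik})_{i,k\in I}$.

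We need four known tools, which we prove in the form used below. The first is a version of Dobrushin's comparison estimate \citep[see][]{Fol}.

\begin{lemma}[Comparison]\label{comp}
For each $I\subseteq[n]$, the law of $Z$ given $Z_{I^c}$ has an everywhere defined version $P_I$ such that
\[
\osc(P_Ig)\le M_I\osc g,\qquad\text{where } M_I=\Pi_{I^c}\sum_{s\ge0}(T\Pi_I)^s\le\Gamma.
\]
\end{lemma}
\begin{proof}
Take $P_\emptyset=\Id$, and assume $I\ne\emptyset$. Let $P_i$ redraw coordinate $i$ from $\gamma_i$. Then $\osc_i(P_ig)=0$, and $\osc_k(P_ig)\le\osc_kg+C_{ik}\osc_ig$ for $k\ne i$. Let $i_1,i_2,\dots$ cycle through $I$. Starting from $g_0=g$ and any $v_0\ge\osc g$, define
\[
g_t=P_{i_t}g_{t-1},\qquad m_t=(v_{t-1})_{i_t},\qquad v_t=v_{t-1}-m_t(\Id-T)e_{i_t}.
\]
By induction, $\osc g_t\le v_t$ and $\|g_t-g_{t-1}\|_\infty\le m_t$. The vector $u_t=\sum_{s\le t}m_se_{i_s}$ satisfies $0\le v_t=v_0-u_t+Tu_t$, so $u_t\le\Pi_I(v_0+Tu_t)$. Iterating this inequality gives
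\begin{equation}\label{book}
u_t\le\Pi_I\sum_{s\ge0}(T\Pi_I)^sv_0,\qquad v_t\le v_0+Tu_t\le\sum_{s\ge0}(T\Pi_I)^sv_0.
\end{equation}
In particular $\sum_tm_t<\infty$. Taking $v_0=(2,\dots,2)$ shows that $g_t$ converges uniformly in $z$ and in $\|g\|_\infty\le1$. The limit therefore defines a Markov kernel $P_I$, which leaves $z_{I^c}$ unchanged.

For $i\in I$ we have $\osc_ig_t=0$ infinitely often, so $P_Ig$ depends only on $z_{I^c}$. Each step preserves the conditional mean given $Z_{I^c}$, so $P_Ig$ is a version of that mean. The bound follows from \eqref{book}.
\end{proof}

The second tool is a block version of the Poisson equation used by \citet{Cha}.

\begin{lemma}[Poisson Equation]\label{poisson}
Let $I_1,\dots,I_r$ partition $[n]$, with empty classes allowed. There is a linear map $\mathcal G$, given by a uniformly convergent series of kernels, such that
\[
g-\E g(Z)=\sum_{s=1}^r(\Id-P_{I_s})\mathcal Gg,\qquad\osc(\mathcal Gg)\le\Gamma\osc g.
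\]
\end{lemma}
\begin{proof}
Let $P=\frac1r\sum_sP_{I_s}$, $T_0=\sum_s\Pi_{I_s}T\Pi_{I_s}$ and $T_1=T-T_0$. By Lemma~\ref{comp}, $\osc(Pg)\le Q\osc g$, where
\[
Q=\frac1r\sum_sM_{I_s}=\Big(1-\frac1r\Big)\Id+\frac1rT_1(\Id-T_0)^{-1}.
\]
Put $v=\osc g$, $w=\Gamma v$ and $u=(\Id-T_0)w=v+T_1w$. Then $0\le u\le w$ and $Qu=u-v/r$. Telescoping gives $\frac1r\sum_{t\ge0}Q^tv\le u\le w$.

The function $P^t(g-\E g)$ has mean zero, so its supremum norm is at most $\|Q^tv\|_1$. Hence $\mathcal Gg=\frac1r\sum_{t\ge0}P^t(g-\E g)$ converges uniformly. It satisfies $\osc(\mathcal Gg)\le w$ and $r(\Id-P)\mathcal Gg=g-\E g$.
\end{proof}

The third tool is the paving of nonnegative matrices \citep[see][]{BHKW}. The argument below is usually credited to K.~Ball.

\begin{lemma}[Paving]\label{pave}
If $w>0$ and $Tw<w$, then $[n]$ has a partition into $300$ possibly empty classes such that $\sum_{k\in I}T_{ik}w_k\le w_i/150$ for every class $I$ and every $i\in I$.
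\end{lemma}
\begin{proof}
Assume $n\ge2$. The matrix $(T_{ik}w_k/w_i)$ has zero diagonal and row sums below one. Increase all its off-diagonal entries to obtain an irreducible stochastic matrix $A$, with stationary law $\pi>0$. Choose a partition that minimizes the sum of $\pi_iA_{ik}$ over ordered pairs in a common class.

For each $i$ we have $\sum_k(\pi_iA_{ik}+\pi_kA_{ki})=2\pi_i$. By minimality, the class $I$ of $i$ receives the smallest share of this sum. Hence $\sum_{k\in I}A_{ik}\le2/300$.
\end{proof}

\begin{lemma}[Simultaneous Coupling; \citealp{KT,AS}]\label{couple}
Any laws $\nu_1,\dots,\nu_s$ on $\Omega$ have a coupling $(V_1,\dots,V_s)$ with $\Pr(V_a\ne V_b)\le2\TV(\nu_a,\nu_b)$ for all $a,b$.
\end{lemma}
\begin{proof}
Let $\bar\nu$ be the average of the laws and $\rho_a=d\nu_a/d\bar\nu\le s$. Draw i.i.d.\ pairs $(\xi_t,U_t)$ from $\bar\nu\otimes\mathrm{Unif}[0,s]$, and let $V_a$ be the first $\xi_t$ with $U_t<\rho_a(\xi_t)$. Then $V_a\sim\nu_a$ and
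\[
\Pr(V_a=V_b)\ge\frac{\int\min(\rho_a,\rho_b)\,d\bar\nu}{\int\max(\rho_a,\rho_b)\,d\bar\nu}\ge1-2\TV(\nu_a,\nu_b).\qedhere
\]
\end{proof}
Since $\Omega$ is standard Borel, this construction can be made measurable in any parameter on which the laws depend measurably.

\subsection{Proof of Theorem \ref{main}}
Fix $B>0$, $\beta\ge0$ and $p\ge1$. We say that $F:\Omega^n\times\Omega^n\to\mathbb R$ has \emph{profile} $v$ if
\[
\osc F(x,\cdot)\le Bv\qquad\text{and}\qquad\osc\big(F(x,\cdot)-F(x',\cdot)\big)\le\beta v
\]
for all $x,x'$ that differ in at most one coordinate. Put
\[
S_F=F(Z,Z)-\int F(Z,y)\,\D(dy),\qquad[v]=B\sqrt p\,\|v\|_2+\beta p\,\|v\|_1.
\]
Operators always act on the second argument of $F$. By linearity, if $F$ has profile $v$, then $P_IF$ and $\mathcal GF$ have profile $\Gamma v$.

\begin{theorem}[Moment Inequality]\label{moment}
If $F$ has profile $v>0$, then $\|S_F\|_{L^p}\le5200\,[\Gamma v]$.
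\end{theorem}

We first prove two combinatorial lemmas. We then treat very weak dependence, and finally reduce to that case. The first lemma is a pointwise form of the fixed-point count of \citet{NNa}. It assumes no Lipschitz bound, which matters because our Lipschitz constants will be random. For $\eps\in\{\pm1\}^n$, let $\eps^D$ be $\eps$ with the signs in $D$ flipped.

\begin{lemma}\label{cube}
For functions $a_k:\{\pm1\}^n\to[-\frac12,\frac12]$, let $W(\eps)=\sum_{D\subseteq[n]}\prod_{k\in D}2|a_k(\eps^D)-a_k(\eps)|$. For uniform $\eps$,
\[
\E\Big[W(\eps)^{-1}\prod_k(1+\eps_ka_k(\eps))\Big]\le1.
\]
\end{lemma}
\begin{proof}
Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Call $\eps$ \emph{fixed} if $\eps_k(a_k(\eps)-U_k)>0$ for all $k$. This event has probability $2^{-n}\prod_k(1+\eps_ka_k(\eps))$. Given it, the $U_k$ are independent and uniform on intervals of length at least $1/2$.

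If $\eps^D$ is also fixed, then $U_k$ lies between $a_k(\eps)$ and $a_k(\eps^D)$ for all $k\in D$. So the number $Y$ of fixed points satisfies $\E[Y\mid\eps\text{ fixed}]\le W(\eps)$. By Jensen's inequality,
\[
1\ge\Pr(Y\ge1)=\sum_\eps\Pr(\eps\text{ fixed})\,\E[1/Y\mid\eps\text{ fixed}]\ge\sum_\eps\frac{\Pr(\eps\text{ fixed})}{W(\eps)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{forest}
Let $u\ge0$ with $\|u\|_1\le1/12$. Let $A\ge0$ be strictly lower triangular with column sums at most $1/12$. Then
\[
\sum_{E\subseteq[n]}\prod_{k\in E}\sum_{i\in E}(u_k+A_{ki})\le2.
\]
\end{lemma}
\begin{proof}
Expand the product. Each $k\in E$ chooses one arrow $k\to i$ with $i\in E$, either red with weight $u_k$ or blue with weight $A_{ki}$. Every component of the resulting graph has exactly one cycle, possibly a loop. Blue arrows decrease the index, so this cycle contains a red arrow.

Delete the red arrow of the cycle whose tail $k$ is smallest. What remains is a tree directed towards the root $k$. If the tree has $s$ vertices, the deleted arrow has at most $s\le2^{s-1}$ possible heads. So the components with root $k$ have total weight at most $u_kt_k$. Here $t_k$ is the sum of $\prod_{l\to i}2(u_l+A_{li})$ over all trees on subsets of $[n]$ with root $k$.

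We have $t_k\le2$ by induction on the allowed height. Indeed, a tree is determined by the children of its root and their subtrees, and
\[
\prod_l\big(1+2(u_l+A_{lk})\cdot2\big)\le e^{2/3}<2.
\]
Distinct components have distinct roots, so the whole sum is at most $\prod_k(1+2u_k)\le e^{1/6}$.
\end{proof}

Call a pair $(\D,w)$ \emph{weak} if $w>0$ and $\D$ has an influence matrix with $Tw\le w/150$. Then $(\Gamma-\Id)w\le w/149$. For a weak pair, number the coordinates so that $w_1\le\dots\le w_n$. Let $\kappa_k(\cdot\mid z_{<k})$ be the law of coordinate $k$ under $P_{\{k,\dots,n\}}$, and set $L_{ki}=\Gamma_{ik}\mathbf 1\{i<k\}$. Then
\begin{equation}\label{tri}
\TV\big(\kappa_k(\cdot\mid z_{<k}),\kappa_k(\cdot\mid z'_{<k})\big)\le\sum_{i:z_i\ne z_i'}L_{ki},\qquad L^\top w\le\frac w{149},\qquad\sum_kL_{ki}\le\frac1{149}.
\end{equation}
The first bound is Lemma~\ref{comp} for indicator functions of coordinate $k$. The second follows from $L^\top\le\Gamma-\Id$. The third follows from the second, because $w_k\ge w_i$ for $k>i$.

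\begin{lemma}\label{base}
Let $(\D,w)$ be weak, and let $\sum_kg_k(x,y_k)$ have profile $w$. Then
\[
M=\sum_k\Big(g_k(Z,Z_k)-\int g_k(Z,\xi)\,\kappa_k(d\xi\mid Z_{<k})\Big)\quad\text{satisfies}\quad\|M\|_{L^p}\le144\,[w].
\]
\end{lemma}
\begin{proof}
\emph{Embedding a cube.} We construct samples $Z(\eps)$ for all $\eps\in\{\pm1\}^n$ together, one coordinate at a time. At step $k$, given the earlier steps, draw $(V_k^+(\eps))_\eps$ from the coupling of Lemma~\ref{couple} for the laws $\kappa_k(\cdot\mid Z_{<k}(\eps))$. Draw a conditionally independent copy $(V_k^-(\eps))_\eps$, and set
\[
Z_k(\eps)=V_k^{\eps_k}(\eps),\qquad Z'_k(\eps)=V_k^{-\eps_k}(\eps).
\]
For each $\eps$, the pair $(Z(\eps),Z'(\eps))$ has law $\prod_k\kappa_k(dz_k\mid z_{<k})\kappa_k(dz_k'\mid z_{<k})$. Thus $Z(\eps)\sim\D$, and given $Z(\eps)$ the variable $Z_k'(\eps)$ has law $\kappa_k(\cdot\mid Z_{<k}(\eps))$.

Let $\lambda=p/(24[w])$ and $c_k=\lambda Bw_k$. If $c_k\le1/2$, put
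\[
a_k(\eps)=\lambda\big(g_k(Z(\eps),V_k^+(\eps))-g_k(Z(\eps),V_k^-(\eps))\big),
\]
so that $|a_k|\le c_k$. The conditional mean of $\eps_ka_k(\eps)$ given $Z(\eps)$ is then the $k$th term of $\lambda M$, evaluated at $Z(\eps)$. If $c_k>1/2$, put $a_k=0$. In this case the $k$th term of $\lambda M/2$ is at most $c_k/2\le c_k^2$.

Now take $\eps$ uniform and independent of the construction. We apply Jensen's inequality, the bound $t\le\log(1+t)+t^2$ for $|t|\le1/2$, and then Cauchy--Schwarz with Lemma~\ref{cube}:
\begin{equation}\label{mgf}
\E e^{\lambda M/2}\le e^{\|c\|_2^2}\,\E\prod_k(1+\eps_ka_k(\eps))^{1/2}\le e^{\|c\|_2^2}(\E W)^{1/2}.
\end{equation}

\emph{Counting disagreements.} Fix $\eps$ and $D$. Let $\mathcal H$ be the random set of $k$ for which $(V_k^+,V_k^-)$ differs between $\eps$ and $\eps^D$. For $H\subseteq[n]$, write $E=D\cup H$ and $\ell_k(E)=\sum_{i\in E}L_{ki}$.

If $\mathcal H$ and $H$ agree below $k$, then $Z_{<k}(\eps)$ and $Z_{<k}(\eps^D)$ agree outside $E$. By \eqref{tri} and Lemma~\ref{couple}, the probability that $k\in\mathcal H$, given the earlier steps, is then at most $4\ell_k(E)$. Therefore
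\[
\Pr(\mathcal H=H)\le\prod_{k\in H}4\ell_k(E).
\]
On the event $\mathcal H=H$, the quantity $2|a_k(\eps^D)-a_k(\eps)|$ is at most $2\lambda\beta w_k|E|$ for $k\notin H$, by the profile. For $k\in H$ it is at most $2$. Summing over $D$ and $H$ gives
\begin{align*}
\E W&\le\sum_{D,H}\ \prod_{k\in D\setminus H}2\lambda\beta w_k|E|\prod_{k\in D\cap H}8\ell_k(E)\prod_{k\in H\setminus D}4\ell_k(E)\\
&=\sum_E\prod_{k\in E}\big(2\lambda\beta w_k|E|+12\ell_k(E)\big)\le2.
\end{align*}
The last step is Lemma~\ref{forest} with $u=2\lambda\beta w$ and $A=12L$. Its hypotheses hold by the choice of $\lambda$ and by \eqref{tri}.

\emph{Moments.} We have $\|c\|_2^2\le p$, and the same argument applies to $-M$. So \eqref{mgf} yields $\E e^{\lambda|M|/2}\le3e^p$. Since $t^p\le(p/e)^pe^t$ for $t\ge0$, we obtain $\|M\|_{L^p}\le6p/\lambda=144[w]$.
\end{proof}

\begin{lemma}\label{weak}
If $(\D,w)$ is weak and $F$ has profile $w$, then $\|S_F\|_{L^p}\le300\,[w]$.
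\end{lemma}
\begin{proof}
Let $K_*$ be the best constant in this inequality over all weak pairs on at most $n$ coordinates. It is finite, because $|S_F|\le B\|w\|_1\le\sqrt n\,[w]$.

First let $F(x,y)=\sum_kg_k(x,y_k)$ be additive, and define
\[
F'(x,y)=\sum_k\int g_k(x,\xi)\,\kappa_k(d\xi\mid y_{<k}).
\]
For every $x$, the functions $F(x,\cdot)$ and $F'(x,\cdot)$ have the same mean. Hence $S_F=M+S_{F'}$, with $M$ as in Lemma~\ref{base}. By \eqref{tri}, $149F'$ has profile $w$. It follows that
\begin{equation}\label{add}
\|S_F\|_{L^p}\le(144+K_*/149)\,[w]\qquad\text{for additive }F.
\end{equation}

For general $F$ we use the multilinear interpolation of \citet{Owen}. Let $\E_t$ average over a set $I$ that contains each coordinate independently with probability $t$. The polynomial $t\mapsto\E_t(P_IF)(Z,Z)$ equals $F(Z,Z)$ at $t=0$ and $\int F(Z,y)\D(dy)$ at $t=1$. Integrating its derivative gives
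\[
S_F=\int_0^1\E_tX_I\,\frac{dt}t,\qquad X_I=\sum_{k\in I}\big(P_{I\setminus\{k\}}F-P_IF\big)(Z,Z).
\]
Fix $I$, condition on $Z_{I^c}$, and freeze $x_{I^c}=y_{I^c}=Z_{I^c}$. The conditional law of $Z_I$ forms a weak pair with $(w_k)_{k\in I}$. The function $P_{I\setminus\{k\}}F$ now depends on $y$ only through $y_k$. By the tower property for the kernels, its conditional mean is $P_IF$, simultaneously for all $x$.

Thus $X_I$ is the variable $S$ associated with the additive function $\sum_{k\in I}P_{I\setminus\{k\}}F$. This function has profile $(\frac{150}{149}w_k)_{k\in I}$, since $\Gamma w\le\frac{150}{149}w$. By \eqref{add},
\[
\|X_I\|_{L^p}\le\tfrac{150}{149}(144+K_*/149)\,[\Pi_Iw].
\]
Also $\E_t\|\Pi_Iw\|_2\le\sqrt t\,\|w\|_2$ and $\E_t\|\Pi_Iw\|_1=t\|w\|_1\le\sqrt t\,\|w\|_1$. Minkowski's inequality and $\int_0^1t^{-1/2}dt=2$ now give $K_*\le\frac{300}{149}(144+K_*/149)$. Hence $K_*\le300$.
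\end{proof}

\begin{proof}[Proof of Theorem~\ref{moment}]
Let $w=\Gamma v$, so that $Tw=w-v<w$. Take the partition of Lemma~\ref{pave}. By Lemma~\ref{poisson}, $G=\mathcal GF$ has profile $w$ and
\[
S_F=\sum_{s=1}^{300}(G-P_{I_s}G)(Z,Z).
\]
Given $Z_{I_s^c}$, the law of $Z_{I_s}$ forms a weak pair with $(w_k)_{k\in I_s}$. Lemma~\ref{weak}, applied conditionally, bounds the $L^p$ norm of the $s$th term by $300[\Pi_{I_s}w]$. Finally $\sum_s[\Pi_{I_s}w]\le\sqrt{300}\,[w]$ and $300^{3/2}<5200$.
\end{proof}

We can now prove Theorem~\ref{main}. Let $x^{(j)}$ be $x$ with every coordinate in $\Xi(j)$ replaced by a fixed point of $\Omega$. Define
\[
f_j^\circ(x,y)=f_j(x^{(j)},y),\qquad F=\frac1N\sum_jf_j^\circ.
\]
Then $|f_j-f_j^\circ|\le|\Xi(j)|\beta_2$, and so
\begin{equation}\label{red}
\gap\le2\bar d\beta_2+|S_F|.
\end{equation}
Changing any one coordinate of $x$ changes $f_j^\circ$ by at most $\beta_1$. The coordinate $y_k$ enters at most $|\Xi(k)|=Nd_k$ of the functions $f_j^\circ$. Hence $F$ has profile $d$ with $\beta=2\beta_1$. Apply Theorem~\ref{moment} with $p=\log(e/\delta)$, and use $\Pr(|S_F|>e\|S_F\|_{L^p})\le e^{-p}$. \qed

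\subsection{Proof of Theorem \ref{multi}}
Regard the $m$ graphs as one graph on $mN$ vertices. Its influence matrix is block diagonal with $m$ copies of $C$, and its sparsity vector is $(d,\dots,d)/m$. The two norms in Theorem~\ref{main} become $\|\Gamma d\|_1$ and $\|\Gamma d\|_2/\sqrt m$. The risk and $\bar d$ are unchanged, and the algorithm is $(\mu,\mu)$-stable. Since $\bar d\le\|\Gamma d\|_1$, Theorem~\ref{main} gives the claim. \qed

\subsection{Proof of Theorem \ref{rows}}
We follow the method of \citet{Cha}; see also \citet[Lemma 3.1]{CLW}. Let $S=S_F$ be as in \eqref{red}, and let $w=\Gamma d$. As a function of $Z$, it satisfies $\osc_kS\le\omega:=2\beta_1+B\Delta/N$. Lemma~\ref{poisson} with singleton classes gives $S=\sum_k(G-P_kG)(Z,Z)$, where $G$ has profile $w$.

Let $\nu\propto e^{\lambda S}\D$, and let $\nu_k$ be the law of $Z_k$ given $Z_{-k}$ under $\nu$. The two relative entropies between $\nu_k$ and $\gamma_k$ add up to $\lambda(\nu_kS-\gamma_kS)\le|\lambda|\omega\,\TV(\nu_k,\gamma_k)$. By Pinsker's inequality, $\TV(\nu_k,\gamma_k)\le|\lambda|\omega/4$.

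In the $k$th summand, replace coordinate $k$ of the first argument by a fixed point. This changes the summand by at most $2\beta_1w_k$. As a function of $Z_k$, the result has $\gamma_k$-mean zero and oscillation at most $Bw_k$. Therefore
\[
\Big|\frac d{d\lambda}\log\E e^{\lambda S}\Big|=|\E_\nu S|\le\|w\|_1\Big(2\beta_1+\frac{|\lambda|B\omega}4\Big).
\]
Integration and Chernoff's bound give $\Pr(|S|>2\beta_1\|w\|_1+t)\le2\exp(-2t^2/(B\omega\|w\|_1))$. The claim follows from \eqref{red} and $\|w\|_1\le\bar d/(1-\alpha)$. \qed

\subsection{Proof of Theorem \ref{dense}}
We first extend the read-$k$ tail bound of \citet{GLSS} to dependent vertices. The idea of deriving an entropy inequality from the contraction of log-Lipschitz constants is due to \citet{CMS} and \citet{CS}.

\begin{lemma}\label{read}
Assume the two-sided condition. Let $\Phi=\frac1N\sum_j\phi_j(Z_{\Xi(j)})$ with $0\le\phi_j\le1$. For $p>0$, with probability at least $1-2e^{-p}$,
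\[
|\Phi-\E\Phi|\le\frac4{1-\alpha}\sqrt{\frac{\Delta p}N}.
\]
\end{lemma}
\begin{proof}
Put $\eta=(1-\alpha)/2$, $\rho=\Delta/N$, $\theta=2\rho/\eta$ and $|\psi|_*=\max_k\osc_k\psi$. We claim that
\begin{equation}\label{loglip}
|\log P_Ie^\psi|_*\le|\psi|_*/\eta\qquad\text{whenever }|\psi|_*\le\eta^2.
\end{equation}
For one update and $k\ne i$, we have $\osc_k(\log P_ie^g)\le\osc_kg+C_{ik}(e^{\osc_ig}-1)$. Also $e^s-1\le(1+\eta)s$ for $0\le s\le\eta$. Define $v_t$ as in Lemma~\ref{comp}, from $v_0=\osc\psi$ and with $(1+\eta)T$ in place of $T$. This matrix has row sums at most $1-\eta$, so \eqref{book} gives $\|v_t\|_\infty\le|\psi|_*/\eta\le\eta$. By induction, the functions $g_0=\psi$ and $g_t=\log P_{i_t}e^{g_{t-1}}$ satisfy $\osc g_t\le v_t$. Letting $t\to\infty$ proves \eqref{loglip}.

Let $\nu_\psi\propto e^\psi\D$. Let $H(\psi)$ be its relative entropy with respect to $\D$, and let $H_j(\psi)$ be the same quantity for the marginals on $\Xi(j)$. Define
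\[
J(\psi)=\frac1{\theta N}\sum_jH_j(\psi)-H(\psi),\qquad\psi_j=\log\frac{P_{\Xi(j)^c}e^\psi}{\E e^\psi},\qquad\psi'=\frac1{\theta N}\sum_j\psi_j.
\]
Each $\psi_j$ depends only on the coordinates in $\Xi(j)$, and $\E e^{\psi_j}=1$. Two uses of the variational formula for relative entropy give
\[
J(\psi)=\nu_\psi(\psi')-H(\psi)\le\log\E e^{\psi'}=\nu_{\psi'}(\psi')-H(\psi')\le J(\psi').
\]
If $|\psi|_*\le\eta^2$, then \eqref{loglip} gives $|\psi'|_*\le\frac\rho{\theta\eta}|\psi|_*=|\psi|_*/2$. Along the iterates of $\psi\mapsto\psi'$, the value of $J$ is thus nondecreasing and tends to zero. Hence $J(\psi)\le0$.

Take $\psi=\lambda\Phi$ with $|\lambda|\le\eta^2/\rho$, and put $s=\nu_\psi(\Phi)-\E\Phi$. By the inequalities of Jensen and Pinsker, $2s^2\le\frac1N\sum_jH_j(\psi)\le\theta H(\psi)$. So
\[
\log\E e^{\lambda(\Phi-\E\Phi)}=\lambda s-H(\psi)\le\lambda s-2s^2/\theta\le\lambda^2\theta/8.
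\]
If $\sqrt{p\rho}\le\eta$, we may take $\lambda=\pm\eta\sqrt{p/\rho}$. The right side is then at most $p$, and Chernoff's bound at level $2p/|\lambda|$ proves the lemma. If $\sqrt{p\rho}>\eta$, the claimed bound exceeds $1$.
\end{proof}

Now let $\bar f_j(y)=\E f_j^\circ(Z,y)$, $\tilde f_j=f_j^\circ-\bar f_j$ and $\widetilde F=\frac1N\sum_j\tilde f_j$. Lemma~\ref{read} bounds $|S_F-S_{\widetilde F}|$ by the last term of the theorem, except with probability $2e^{-p}$. By \eqref{red}, it remains to bound $|S_{\widetilde F}|$ by the middle term, except with probability $2e^{-p}$. We may assume $\beta_1>0$.

For fixed $y$, the function $g=\tilde f_j(\cdot,y)$ has mean zero and $|g|_*\le\beta_1$. Theorem~\ref{moment}, applied to $(x,z)\mapsto g(z)$ with $\beta=0$, gives for $q\ge1$
\[
\|\tilde f_j(Z,y)\|_{L^q}\le\frac{K\beta_1\sqrt{Nq}}{1-\alpha}.
\]
The same bound holds for $g-P_{\Xi(j)^c}g$ conditionally on $Z_{\Xi(j)}$. The function $P_{\Xi(j)^c}g$ has mean zero and depends on at most $\Delta$ coordinates, each with oscillation at most $\beta_1/(1-\alpha)$. Taking $y_{\Xi(j)}$ to be the conditioned value, we obtain
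\[
\|\tilde f_j(Z,Z)\|_{L^q}\le\frac{K\beta_1\sqrt{Nq}+\Delta\beta_1}{1-\alpha}.
\]
If $\Delta>\sqrt N$, these bounds give $\|S_{\widetilde F}\|_{L^p}\le K\Delta\beta_1\sqrt p/(1-\alpha)$, and Markov's inequality finishes the proof.

If $\Delta\le\sqrt N$, we truncate as in \citet{FV19}. Let $q=p+\log N$. Choose $b=K\beta_1\sqrt{Nq}/(1-\alpha)$ so that both norms above are at most $b/e$. Let $F_b$ be the average of the functions $\tilde f_j$ clipped to $[-b,b]$. Since $\E(|X|-b)_+\le\E|X|^q/b^{q-1}$, we have $\E|S_{\widetilde F}-S_{F_b}|\le2be^{-q}$. So this difference is at most $2b/N$, except with probability $e^{-p}$.

Clipping is $1$-Lipschitz, so $F_b$ has profile $d$ with $(2b,2\beta_1)$ in place of $(B,\beta)$. By Theorem~\ref{moment}, except with probability $e^{-p}$,
\[
|S_{F_b}|\le\frac K{1-\alpha}\Big(b\Delta\sqrt{\frac pN}+\Delta\beta_1p\Big)\le\frac{K\Delta\beta_1\sqrt{pq}}{(1-\alpha)^2}.
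\]
The term $2b/N$ is absorbed by increasing $K$. \qed

\subsection{Proof of Theorem \ref{lower}}
We use the P\'olya urn of \citet{BM}, which \citet{CLW} also use for lower bounds under Dobrushin's condition. Fix an integer $n\ge1+1/(1-\alpha)$ and put $\theta=(n-1)(1-\alpha)/\alpha$. Draw $\xi_1,\dots,\xi_n$ successively, with $\xi_{t+1}$ distributed as
\[
\frac{\theta\,\mathrm{Unif}[0,1]+\sum_{s\le t}\delta_{\xi_s}}{\theta+t}.
\]
The sequence is exchangeable with uniform marginals, and two given entries coincide with probability $1/(\theta+1)$. By exchangeability and the case $t=n-1$, every off-diagonal influence is $1/(\theta+n-1)=\alpha/(n-1)$.

Take the vertex set $[r]\times[\Delta]\times[n]$ with $r\to\infty$. For each value of the first two indices, draw the $n$ features from an independent urn. The two-sided condition holds with coefficient $\alpha$. Let $\Xi(j)$ consist of the $\Delta$ vertices that share the first and third indices of $j$.

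All labels are zero, and we identify each $x_i$ with its feature. The loss is the absolute error, and $B=\Delta n\beta_2$. The prediction at $j$, which equals the loss, is
\[
f_j(x,y)=B-\sum_i\beta_{ij}\,\mathbf 1\big\{x_i\in\{y_k:k\in\Xi(j)\}\big\}\in[0,B].
\]
Here $i$ runs over the $\Delta n$ vertices with the same first index as $j$. We set $\beta_{ij}=\beta_2$ for $i\in\Xi(j)$ and $\beta_{ij}=\beta_1$ otherwise. This algorithm is $(\beta_1,\beta_2)$-stable.

The marginals have no atoms, so $R(h_Z)=B$. The gap $B-\widehat R_Z(h_Z)$ is then an average of $r$ bounded i.i.d.\ variables with mean
\[
\Delta\beta_2+\Delta\beta_1\frac{n-1}{\theta+1}\ge\Delta\beta_2+\frac{\Delta\beta_1\alpha}{2(1-\alpha)}\ge\frac\Delta2\Big(\beta_2+\frac{\beta_1}{1-\alpha}\Big).
\]
The first inequality uses the choice of $n$, and the second uses $\beta_2\ge\beta_1$. The law of large numbers completes the proof. \qed

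\end{document}
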